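# A Placement Algorithm for Shared Filter Ordering Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow algorithms for shared filter ordering maximize the rate at which heterogeneous processors evaluate overlapping conjunctive queries on a stream. They take as given which filters reside on which processors. We ask how to choose this placement when memory is limited.

Let there be $m$ queries, at most $d$ of which share any filter. Let $N$ bound both the size of the instance and the ratio between evaluation times, and fix $\tau>0$. For independent filters with known selectivities, we come within a factor $(1+\tau)H_d$ of the flow of the best placement, using $O(\log m+\log\log N)$ times the memory allowed to that placement. Here $H_d$ is the $d$th harmonic number. For a single query with arbitrarily correlated filters, given sample items, we achieve a factor $4(1+\tau)$ with $O(\log N)$ times the memory. Both algorithms are randomized and run in time polynomial in $N$.

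Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, memory factors of $\Omega(\log m)$ and $\Omega(\log N)$, respectively, are needed in the worst case, even to approximate the flow within $N^{0.99}$.

**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Shared filter ordering, Filter placement, Flow maximization, Resource augmentation

## 1. INTRODUCTION

A stream system holds a collection of queries, each a conjunction of boolean filters, and must decide which queries each item satisfies. One evaluation of a shared filter serves every query that contains it. On parallel processors, an *evaluation plan* adaptively chooses the next filter and the processor that runs it. Its *flow* is the largest input rate that overloads no processor.

Liu, Parthasarathy, Ranganathan and Yang [15] showed how to turn a $\gamma$-approximation for min-cost filter ordering into a $\gamma(1+\tau)$-approximation for flow. They treat dedicated and arbitrary placements of filters on processors, and in both cases the placement is part of the input. When a filter is a large classifier or index, however, a processor can hold only a few filters, and these must be chosen. We therefore ask: *can the same flow guarantees be achieved against the best placement?*

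Placement and ordering depend on each other. The capacity a filter needs depends on its position in the ordering, and its best position depends on its capacity. The approach of [15] builds a solution by mixing many evaluation trees. It does not extend to placements, because a mixture consumes the average of its trees' processing time but the union of their memory.

We show that the answer is negative within the given memory, and positive with a logarithmic amount more. This holds in all three settings to which [15] applies its algorithm. For fixed $\tau$, with $m$, $d$ and $N$ as above, our results are as follows.

| Setting | Flow ratio | Memory factor |
|---|---|---|
| One query, independent filters | $1+\tau$ | $O(\log\log N)$ |
| Overlapping queries, independent filters | $(1+\tau)H_d$ | $O(\log m+\log\log N)$ |
| One query, correlated filters | $4(1+\tau)$ | $O(\log N)$ |

The first two rows assume known selectivities (Theorem 13), and the third assumes sample access (Theorem 14). The algorithms are randomized and take time polynomial in $N$. Thus, like [15], we need polynomially bounded speeds. Alternatively, memory limits can be left intact: a number of copies of each processor of the order shown in the last column suffices to match the optimal flow of the original system (Corollary 15).

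Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the terms $\log m$ and $\log N$ cannot be improved by more than a constant factor, even if a polynomial loss of flow is accepted (Theorem 16). For a single query, this gives an exponential gap between the extra memory needed for independent and for correlated filters. We do not know whether the $\log\log N$ term is necessary. We also do not treat overlapping queries with correlated filters.

### 1.1 Related Work

Kodialam [14] and Condon *et al.* [6] maximize flow exactly for one query with independent filters on given dedicated processors. Hellerstein *et al.* [12] extend this to $k$-of-$n$ testing. We borrow from this line of work the idea of bounding flow by counting false outcomes.

The closest work on placement that we know is by Benoit *et al.* [3]. They map the filtering services of one application to heterogeneous processors, with a single execution graph for all items, and rule out constant-factor approximation. Poularakis *et al.* [18] place services and route requests by randomized rounding, violating both storage and processing limits by up to logarithmic factors. Each of their requests names the one service it needs, so no ordering problem arises. If every filter is always true and each processor holds one filter, our problem is max-min allocation. That problem is NP-hard to approximate within any factor below 2 [4], so even the first row of our table requires extra memory. We know of no earlier approximation guarantee for choosing a placement together with an adaptive plan.

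Min-cost ordering of shared filters was introduced by Munagala *et al.* [16]; see also Parthasarathy [17]. Our Lemma 6 specializes Singla's price-of-information argument [19], using Chvátal's analysis of set cover [5], and we do not claim the ratio $H_d$ for a *given* placement as new. The ratio 4 comes from Feige *et al.* [8] and Babu *et al.* [1], and Section 6 adapts the charging argument of [8].

We also use sample average approximation [20], Beck–Fiala rounding [2] and locally greedy submodular maximization [9]. Our reserve is similar in spirit to the budget augmentation that Goel *et al.* [11] use to minimize an expected minimum.

## 2. PRELIMINARIES

### 2.1 Problem Formulation

There are $n$ filters, indexed by $j$, and $P$ processors, indexed by $k$. Each of the $m$ queries $q$ is a nonempty set of filters. Every filter lies in at least one and at most $d$ queries. We identify an item with the random set $Z$ of filters that are false on it, and write $Z_q=Z\cap q$.

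In the *independent* setting, the events $j\in Z$ are independent with known probabilities $f_j$. In the *correlated* setting, there is one query, and $Z$ has an arbitrary distribution from which we can sample.

We are given a set $\mathcal E$ of admissible pairs $e=(j,k)$. Let $\mathcal E_j$ denote the pairs of filter $j$, and $\mathcal E^k$ those of processor $k$. Installing $e$ occupies a fraction $\mu_e\in[0,1]$ of the memory of $k$. Invoking it takes time $t_e$, which is $L(F_j,M_k)/b(M_k)$ in the notation of [15]. We take $N\ge\max\{3,n,m,P\}$ and assume, after scaling, that $1\le t_e\le N$. Real arithmetic, including $\exp$ and $\ln$, has unit cost.

A *placement* is a set $S\subseteq\mathcal E$ containing at least one pair of every filter. Its *footprint* is $\max_k\sum_{e\in S\cap\mathcal E^k}\mu_e$.

A *plan* on $S$ is a distribution over decision trees whose nodes are pairs of $S$. On every item, and for every query, a tree must find a false filter of the query or evaluate all of its filters. No filter is evaluated twice, and evaluation stops once all queries are decided. If the plan invokes $e$ with probability $A_e$, its flow is $1/\max_k\sum_{e\in\mathcal E^k}t_eA_e$.

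**DEFINITION 1.** *The Filter Placement Problem asks for a placement of footprint at most 1, and a plan on it, with maximum flow. We assume that such a placement exists and denote the maximum by* OPT.

A processor spends time at most $nN$ on an item, and every item needs an evaluation. Hence $N^{-2}\le\mathrm{OPT}\le N$.

### 2.2 Allocation Formulation

Fix $\tau\in(0,1]$, and put $\epsilon=\tau/20$ and $\sigma=\epsilon/(8N^3)$. We try as target flow $\lambda$ every power of $1+\epsilon$ in $[N^{-2}/2,N]$. A target is *good* if $\lambda\le(1-2\epsilon)\mathrm{OPT}$. For a given target, let $r_e=\lambda t_e\le N^2$.

An *allocation* is a vector $a\in\mathbb R_{\ge0}^{\mathcal E}$, read as a budget of invocations per item. Its *load* on $k$ is $\sum_{e\in\mathcal E^k}r_ea_e$, and $\mathrm{cong}(a)$ is its largest load. The congestion of a plan is that of its vector $A$. Changing every entry by at most $\sigma$ changes the congestion by at most $\epsilon/8$. For any vector $x$ indexed by pairs, and any set $W$ of filters, we write
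$$x_j=\sum_{e\in\mathcal E_j}x_e,\qquad x(W)=\sum_{j\in W}x_j .$$

We work with a *surrogate* distribution of items.

- In the independent setting, we raise each $f_j$ to at least $\sigma/N$. This moves the distribution by at most $\sigma$ in total variation.
- In the correlated setting, we use the uniform distribution on $T=O(n/\sigma^2)$ sampled items. With probability 0.99, this preserves $\Pr[Z\cap U=\emptyset]$ to within $\sigma$ for all $2^n$ sets $U$. A tree for one query is a sequence of pairs, so each of its nonzero invocation probabilities has this form.

In both cases the congestion of every plan changes by at most $\epsilon/8$. From now on, probabilities over items refer to the surrogate. Let $S^*$ be an optimal placement and $A^*$ the vector of its optimal plan. For a good target,
$$\mathrm{cong}(A^*)\le1-\epsilon. \tag{1}$$

Each setting has a min-cost ordering rule $\mathrm{Greedy}(c)$ for filter costs $c\ge0$. In the independent setting, let $n_j$ count the queries containing $j$ in which no false filter has yet been found. The rule repeatedly evaluates the unevaluated filter with $n_j>0$ that minimizes $c_j/(f_jn_j)$. The correlated rule is given in Section 6.

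**DEFINITION 2.** *An allocation $a$ is $\gamma$-sufficient if, for every $c\ge0$, the expected cost of $\mathrm{Greedy}(c)$ is at most $\gamma\sum_jc_ja_j$.*

## 3. OUR APPROACH IN BRIEF

Four observations guide the algorithm. First, it is enough to find a placement that supports a sufficient allocation of congestion close to 1. Virtual costs, as in [15], then produce a plan. They do so without knowing the allocation, so its existence can be proved nonconstructively.

Second, with independent filters we can account for false evaluations only. This replaces a plan by a fractional set cover for each item, and yields a linear relaxation with placement variables $z_e$. It is natural to install each pair with probability $\min\{1,Rz_e\}$, for some memory factor $R$.

Third, such rounding alone can require $R=\Omega(\log N)$, even for one query. Suppose a fast processor has three slots and a very slow one has unlimited memory. One filter is always false and takes time 2 on the fast processor. Many others are false with probability $1/2$ and take time 1 there. The relaxation may spread the three slots thinly over the latter filters, because almost every item falsifies a third of them. After rounding, a fraction of about $2^{-3R}$ of the items reaches the slow processor. We guard against this with a separately constructed *reserve*. It is governed by only $O(m\log N)$ submodular constraints, so greedy selection nearly satisfies them in $O(\log(m\log N))$ passes.

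Fourth, the reserve may be crude. Rounding fails on a small fraction of the items, and only these need repair. The difficulty is that the failures might concentrate on a few slow filters, and we cannot afford a union bound over filters or processors. Lemma 12 shows that *one scalar per query* controls every cut of the repair problem. This is why the memory factor depends only doubly logarithmically on $N$.

## 4. ROUND-AND-RESERVE ALGORITHM

This section and the next treat the independent setting. We write $f_e=f_j$ for $e\in\mathcal E_j$, and set
$$\Lambda=1+\log_2\frac1\sigma,\qquad K=\lceil\log_2(m\Lambda^2)\rceil,\qquad I=33\Lambda^2,$$
$$\delta=\frac{\epsilon}{m(3K+2)},\qquad R=\left\lceil\frac3{\epsilon^2}\ln\frac{300\,mI(I+4)}{\epsilon\delta^2}\right\rceil .$$

**Algorithm 1** Round-and-Reserve, for one target $\lambda$

1. Compute $(z,A)$ by **Relax**. Abandon $\lambda$ if its linear program is infeasible.
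2. Compute allocations $a^{\rm fix}$, $a^{\rm lot}$ and $a^{\rm res}$ by **Fix**, **Lottery** and **Reserve**.
3. Let $S$ be the union of their supports.
4. Return $S$ and the plan **Route**$(S)$.

**Relax.** Let $\mathcal Y(z,Z)$ be the polytope of vectors $0\le y\le z$ that vanish on the pairs of filters outside $Z$ and satisfy $y(q)\ge1$ whenever $Z_q\ne\emptyset$. Draw $T=\mathrm{poly}(N/\epsilon)$ items $Z^1,\dots,Z^T$. Find $z^\circ\in[0,1]^{\mathcal E}$, $A^\circ\ge0$ and $y^i\in\mathcal Y(z^\circ,Z^i)$ such that, for all $j$, $k$ and $e$,
$$z^\circ_j\ge1,\qquad\sum_{e\in\mathcal E^k}\mu_ez^\circ_e\le1,\qquad\mathrm{cong}(A^\circ)\le1-\frac\epsilon2,$$
$$r_eA^\circ_e\le z_e^\circ,\qquad\frac1T\sum_iy^i_e\le f_eA_e^\circ .$$
Put $A_e=A_e^\circ+\sigma$. Let $z_e$ be $z_e^\circ+N^2\sigma$, rounded up to a multiple of $N^2\sigma$.

Call $e$ *heavy* if $z_e\ge1/R$, and *light* otherwise. Sort the light pairs of each filter by nonincreasing $\rho_e=A_e/z_e$. The filter's *head* is the shortest prefix of $z$-mass at least $\epsilon$, or the whole list if there is no such prefix. The remaining light pairs form its *tail*. A head has $z$-mass at most $\epsilon+1/R\le2\epsilon$.

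**Fix.** Set $a^{\rm fix}_e=A_e$ for heavy pairs. For each filter $j$ with a nonempty tail, let $\theta_j$ be the least $\rho_e$ in its head. Put $\omega_e=\epsilon\theta_j$ on its head and $\omega_e=\rho_e$ on its tail.

Form a matrix with a column for each light pair of these filters. It has one row per filter, with entries $\omega_e/\theta_j$ on that filter's pairs. It has two rows per processor, with entries $r_e\omega_e$ and $\mu_e$ on that processor's pairs. Round $x_e=Rz_e$ to $\hat x_e\in\{0,1\}$ by Fact 4 below, and set $a^{\rm fix}_e=\omega_e\hat x_e/R$. All other entries are zero.

**Lottery.** Draw each head pair independently with probability $Rz_e$, and give a drawn pair $a_e^{\rm lot}=\rho_e/R$. Cancel all draws on a processor if their load exceeds its expectation by more than $2\epsilon$, or if their memory exceeds $4R+1$.

**Reserve.** Let $\ell_j=-\ln(1-f_j)\in(0,\infty]$ and $\pi_q=\Pr[Z_q=\emptyset]$. The *levels* of $q$ are the numbers $u\in\{1,\frac12,\frac14,\dots\}$ with $u\ge\max\{\sigma,\pi_q\}$. There are at most $\Lambda$ of them, and each has $\ln(1/u)\le\Lambda$. Define
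$$\Phi_{q,u}(a)=\sum_{j\in q}\min\Big\{\ell_j,\frac{f_ja_j}u\Big\},\qquad\Psi(a)=\sum_{q,u}\min\Big\{\Phi_{q,u}(a),\ln\frac1u\Big\}.$$

A *bundle* is a pair $e$ together with an amount $v\in\{\sigma,2\sigma,\dots,\lceil1/\sigma\rceil\sigma\}$ such that $r_ev\le1$. Its *size* is $\max\{\mu_e,r_ev\}$, and selecting it adds $v$ to $a_e^{\rm res}$.

Start from zero and make $K$ passes over the processors. In its turn, a processor repeatedly selects its unselected bundle with the largest increase of $\Psi$ per unit size. The turn ends when the sizes selected in it total at least 2, or when no bundle of that processor increases $\Psi$.

**Route.** Maintain a probability vector $w$ on the processors. In each iteration, set $c_j=\min_{(j,k)\in S}w_kr_{(j,k)}$. Form the tree that follows $\mathrm{Greedy}(c)$ and runs each filter on a processor attaining this minimum. Estimate its loads to within $\epsilon/3$ by sampling, and update $w$ by the Hedge rule [10], with the estimates as gains. After $O(N^6\epsilon^{-2}\log N)$ iterations, return the uniform mixture of the trees.

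## 5. ANALYSIS OF ROUND-AND-RESERVE

We use two standard facts.

**FACT 3** (Chernoff–Hoeffding bounds [13]). *Let $X$ be a sum of independent variables in $[0,b]$, with mean $\nu\le M$. For $0<\eta\le1$, each of $\Pr[X\ge\nu+\eta M]$ and $\Pr[X\le\nu-\eta M]$ is at most $\exp(-\eta^2M/(3b))$. If $b=1$, then $\Pr[X\le1]\le(1+\nu)\exp(1-\nu)$.*

**FACT 4** (Beck–Fiala rounding [2]). *If each column of a matrix $M$ has $\ell_1$-norm at most 3, any $x\in[0,1]^s$ can be rounded in polynomial time to $\hat x\in\{0,1\}^s$ with $\|M(\hat x-x)\|_\infty\le3$.*

To see the constant, note that the rows with $\ell_1$-mass above 3 on the fractional coordinates are fewer than those coordinates. Move within their kernel until another coordinate becomes integral, and repeat. Once its mass is at most 3, a row changes by at most 3.

Our first lemma applies to both settings.

**LEMMA 5.** *Let $\gamma\ge1$. Suppose that for every good target, a polynomial-time procedure returns, with probability at least 0.95, a placement of footprint at most $F$ that supports a $\gamma$-sufficient allocation of congestion at most $1+8\epsilon$. Then, with probability at least 0.9, we can find in polynomial time a placement of footprint at most $F$ and a plan on it with flow at least $\mathrm{OPT}/(\gamma(1+\tau))$.*

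PROOF. Let $a$ be the allocation. In any iteration of Route, the tree's load vector $L\in[0,N^3]^P$ satisfies
$$w\cdot L\le\gamma\sum_jc_ja_j\le\gamma\sum_kw_k\sum_{e\in\mathcal E^k}r_ea_e\le\gamma(1+8\epsilon).$$
For the stated number of iterations, Hedge guarantees that each coordinate of the average estimate $\tilde L$ exceeds the average of $w\cdot\tilde L$ by at most $\epsilon/3$. The mixture therefore has congestion at most $\gamma(1+8\epsilon)+\epsilon$. Returning to the true distribution adds at most $\epsilon/8$.

For each target, estimate the true congestion of its plan to within $\epsilon/2$. Accept the target if the footprint is at most $F$ and the estimate is at most $\gamma(1+10\epsilon)$. Output the solution for the largest accepted target. Polynomially many samples make all estimates accurate with probability 0.99.

With probability at least 0.9, the estimates are accurate and the largest good target is accepted. The output then has flow at least
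$$\frac{(1-2\epsilon)\,\mathrm{OPT}}{(1+\epsilon)(1+11\epsilon)\gamma}\ge\frac{\mathrm{OPT}}{(1+\tau)\gamma}.\qquad\square$$

For the rest of this section the target is good. Whether a plan invokes $e\in\mathcal E_j$ depends only on its random choices and on $Z\setminus\{j\}$. Independence thus gives
$$\Pr[e\text{ is invoked and }j\in Z]=f_j\Pr[e\text{ is invoked}]. \tag{2}$$

A *fractional certificate* assigns to each item $Z$ numbers $Y_j(Z)\ge0$, zero for $j\notin Z$, such that $\sum_{j\in q}Y_j(Z)\ge1$ whenever $Z_q\ne\emptyset$.

**LEMMA 6.** *If some fractional certificate has $\mathbf E[Y_j]\le f_ja_j$ for all $j$, then $a$ is $H_d$-sufficient.*

PROOF. Fix $Z$. Consider the set cover instance whose elements are the queries meeting $Z$, and whose sets are the filters $j\in Z$, with weights $c_j/f_j$. For $j\in Z$, the number $n_j$ counts exactly the uncovered elements of its set. Hence the false filters evaluated by $\mathrm{Greedy}(c)$ form a run of greedy set cover.

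By [5], their weight is at most $H_d$ times that of any fractional cover, and in particular at most $H_d\sum_j(c_j/f_j)Y_j(Z)$. By (2), their expected weight equals the expected cost of $\mathrm{Greedy}(c)$. Taking expectations proves the lemma. $\square$

**LEMMA 7.** *With probability at least 0.99, Relax returns $(z,A)$ with*
$$z_j\ge1,\qquad\sum_{e\in\mathcal E^k}\mu_ez_e\le2,\qquad\mathrm{cong}(A)\le1,\qquad A_e\ge\sigma,\qquad r_e\rho_e\le1,$$
*and there are vectors $y(Z)\in\mathcal Y(z,Z)$, one for every item, with $\mathbf E[y_e(Z)]\le f_eA_e$ for all $e$.*

PROOF. Let $y_e^*(Z)$ be the probability that the optimal plan invokes $e$ on $Z$ and finds it false. Then $y^*(Z)\in\mathcal Y(\mathbf 1_{S^*},Z)$, and its mean is $f_eA_e^*$ by (2). With probability 0.995, all its sample means are accurate to within $\sigma^2/N\le f_e\sigma$. By (1), $z^\circ=\mathbf 1_{S^*}$ and $A^\circ=A^*+\sigma\mathbf 1_{S^*}$ are then feasible. The displayed inequalities follow from the constraints and from $N^2\sigma\le z_e-z_e^\circ\le2N^2\sigma$.

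For a probability vector $c$ on $\mathcal E$, let $V(z,c,Z)=\min\{c\cdot y:y\in\mathcal Y(z,Z)\}$. Consider all $z\in[0,2]^{\mathcal E}$ whose entries are multiples of $N^2\sigma$ and which satisfy $z_j\ge1$ for every $j$. For these, the polytope is nonempty, $0\le V\le2$, and $V$ is 2-Lipschitz in $c$ in the $\ell_1$-norm.

Apply Fact 3 with a union bound over these $z$ and a net for $c$, which is $(N/\sigma)^{O(|\mathcal E|)}$ choices in all. For polynomial $T$, with probability 0.995, the sample mean of $V$ is within $\sigma^2/N$ of its expectation for all such $z$ and all $c$.

Suppose the desired vectors $y(Z)$ do not exist. The attainable means form a polytope, so a separating hyperplane gives a probability vector $c$ with
$$\mathbf E[V(z,c,Z)]>\sum_ec_ef_eA_e\ge\sum_ec_ef_eA_e^\circ+\frac{\sigma^2}N .$$
But $y^i\in\mathcal Y(z^\circ,Z^i)\subseteq\mathcal Y(z,Z^i)$, so the sample mean of $V$ is at most $\sum_ec_ef_eA_e^\circ$. This is a contradiction. $\square$

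Assume this event, and fix the vectors $y(Z)$ before the lottery. Let $\beta_j$ be the sum of $A_e$ over the pairs of $j$ outside its head. There is such a pair because $z_j\ge1>2\epsilon$, so $\beta_j\ge\sigma$.

When $Z_q=\{j\}$, the pairs of $j$ outside its head carry $y$-mass at least $1-2\epsilon\ge1/2$. Taking expectations gives, for every $j\in q$,
$$f_j\pi_q\le\Pr[Z_q=\{j\}]\le2f_j\beta_j. \tag{3}$$

**LEMMA 8.** *We have $a_j^{\rm fix}\ge\beta_j$ for every $j$, and $\mathrm{cong}(a^{\rm fix}+a^{\rm lot})\le1+4\epsilon$. The two supports together have footprint at most $6R+4$.*

PROOF. Each column of the matrix in Fix has at most three nonzero entries, all in $[0,1]$, so Fact 4 applies. If the tail of $j$ is empty, then $a_j^{\rm fix}=\beta_j$. Otherwise its head has mass at least $\epsilon$, and its light pairs receive at least
$$\sum_{e\text{ light}}\omega_ez_e-\frac{3\theta_j}R\ \ge\sum_{e\text{ in the tail}}A_e+\epsilon^2\theta_j-\frac{3\theta_j}R\ \ge\sum_{e\text{ in the tail}}A_e .$$

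Now fix a processor. Split the load of $A$ on it into $L_1$, from head pairs, and $L_2$, from the rest. Since $\omega_e\le\epsilon\rho_e$ on heads, the load of $a^{\rm fix}$ is at most $L_2+\epsilon L_1+3/R\le L_2+2\epsilon$. The cancellation rule bounds the load of $a^{\rm lot}$ by $L_1+2\epsilon$, and $L_1+L_2\le1$.

Finally, Fix uses memory at most $R\sum_{e\in\mathcal E^k}\mu_ez_e+3\le2R+3$, and Lottery uses at most $4R+1$. $\square$

In particular, every filter is installed, so $S$ is a placement. Call a head pair *kept* if it is drawn and not cancelled. Define
$$Y_j(Z)=\sum_{e\in\mathcal E_j\text{ outside the head}}y_e(Z)+\sum_{e\in\mathcal E_j\text{ kept}}\frac{y_e(Z)}{Rz_e}.$$
For every outcome of the lottery, Lemmas 7 and 8 give
$$\mathbf E_Z[Y_j]\le f_j(a_j^{\rm fix}+a_j^{\rm lot}). \tag{4}$$
Let $B_q$ be the set of items with $Z_q\ne\emptyset$ and $\sum_{j\in q}Y_j(Z)<1-2\epsilon$. These are the items that need repair.

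**LEMMA 9.** *Every item in $B_q$ has $|Z_q|\ge2$. Each fixed item belongs to $B_q$ with probability at most $3\xi/\epsilon$ over the lottery, where $\xi=\exp(-\epsilon^2R/3)$.*

PROOF. The first claim follows from the observation preceding (3).

Condition on a pair being drawn. It contributes load at most $1/R\le\epsilon$ and memory at most 1. For it to be cancelled, the other draws on its processor must exceed their mean load by $\epsilon$, or use memory at least $4R$. Their mean load is at most 1 and their mean memory is at most $2R$. By Fact 3, cancellation has conditional probability at most $\xi+\exp(-2R/3)\le2\xi$.

Fix $Z$ with $Z_q\ne\emptyset$, and scale $y(Z)$ down so that its mass on $q$ is exactly 1. This can only decrease $\sum_{j\in q}Y_j(Z)$. Before cancellations, that sum has mean 1, and its random terms are independent and at most $1/R$. It is therefore below $1-\epsilon$ with probability at most $\xi$. The cancelled amount has mean at most $2\xi$, so it exceeds $\epsilon$ with probability at most $2\xi/\epsilon$. $\square$

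We turn to the reserve.

**LEMMA 10.** *The allocation $a^{\rm res}$ has congestion at most $3K$, and its support has footprint at most $3K$. For every query $q$ and each of its levels $u$, we have $\Phi_{q,u}(a^{\rm res})\ge\ln(1/u)-1$.*

PROOF. Each turn selects total size less than 3, which gives the first claim.

We next show that $\Phi_{q,u}(A^*)\ge\ln(1/u)$. Let $W=\{j\in q:f_jA_j^*/u<\ell_j\}$ and $s=\sum_{j\in q\setminus W}\ell_j$. Whenever $\emptyset\ne Z_q\subseteq W$, the optimal plan must find a false filter in $W$. By (2),
$$\sum_{j\in W}f_jA_j^*\ge\exp(-s)-\pi_q .$$
Using $\pi_q\le u$ and $x-1\ge\ln x$, we obtain
$$\Phi_{q,u}(A^*)\ge s+\frac{\exp(-s)}u-1\ge\ln\frac1u .$$

Round the positive entries of $A^*$ up to multiples of $\sigma$. By (1), this gives a set $O$ of bundles with total size at most 2 on each processor. On $O$, the function $\Psi$ attains its maximum $D=\sum_{q,u}\ln(1/u)\le m\Lambda^2$. As a function of a set of bundles, $\Psi$ is monotone and submodular, because it is built from nonnegative additive functions by sums and truncations.

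Let $U$ be the selected set at the end of a pass. Let $g_k$ be the largest marginal gain per unit size, relative to $U$, of a bundle on $k$ (zero if there is none). If $g_k>0$, then a bundle with at least this ratio was available throughout the turn of $k$, so that turn gained at least $2g_k$. On the other hand, submodularity gives
$$D-\Psi(U)=\Psi(U\cup O)-\Psi(U)\le\sum_k2g_k .$$
The deficit remaining after a pass is thus at most the gain of that pass. So each pass at least halves the deficit, and after $K$ passes it is at most 1. $\square$

Put $h=a^{\rm res}+a^{\rm fix}$. This allocation does not depend on the lottery, and $\mathrm{cong}(h)\le3K+2$. For a set $B$ of items that all meet $q$, define
$$I_q(B)=\mathbf E\left[\frac{\mathbf 1[Z\in B]}{h(Z_q)}\right],$$
where the fraction is zero outside $B$. This is the scalar promised in Section 3.

**LEMMA 11.** *For every query $q$, we have $I_q(\{Z:Z_q\ne\emptyset\})\le I$.*

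PROOF. Fix a level $u$. Let $s_1$ be the sum of $\ell_j$ over $j\in q$ with $h_j>u$. Let $\nu$ be the sum of $f_jh_j/u$ over the other filters of $q$. By Lemma 10, $s=s_1+\nu\ge\Phi_{q,u}(h)\ge\ln(1/u)-1$.

The event $h(Z_q)\le u$ requires every filter of the first kind to be true. It also requires the values $h_j/u$ of the false filters of the second kind to sum to at most 1. It is impossible if $s_1=\infty$. Otherwise, independence and Fact 3 give
$$\Pr[h(Z_q)\le u]\le\exp(-s_1)(1+\nu)\exp(1-\nu)\le(1+s)\exp(1-s).$$
The right side decreases for $s\ge0$. If $\ln(1/u)\ge1$, it is therefore at most $\exp(2)\,u\ln(1/u)\le8\Lambda u$. If $\ln(1/u)<1$, then $8\Lambda u\ge1$. In both cases $\Pr[h(Z_q)\le u]\le8\Lambda u$.

By (3), every $j\in q$ has $h_j\ge\beta_j\ge\max\{\sigma,\pi_q\}/2$, which is at least a quarter of the smallest level. Suppose $Z_q\ne\emptyset$. Then either $h(Z_q)>1$, or the smallest level $u\ge h(Z_q)$ satisfies $u\le4h(Z_q)$. Thus
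$$\frac1{h(Z_q)}\le1+\sum_u\frac4u\,\mathbf 1[h(Z_q)\le u].$$
The expectation of the right side is at most $1+32\Lambda^2\le I$. $\square$

**LEMMA 12.** *Let $B$ be any set of items with $|Z_q|\ge2$, and suppose $I_q(B)\le\delta^2/(I+4)$. Then there are numbers $Y_j^q(Z)\ge0$, zero for $j\notin Z_q$, that sum to 1 for every $Z\in B$ and satisfy $\mathbf E[Y_j^q]\le\delta f_jh_j$ for every $j$.*

PROOF. We need to solve a transportation problem in which each $Z\in B$ ships its probability to the filters of $Z_q$, and filter $j$ has capacity $\delta f_jh_j$. Items of probability zero may be assigned arbitrarily. Fix $W\subseteq q$, and write
$$G=\sum_{j\in W}f_jh_j,\qquad p=\Pr[\emptyset\ne Z_q\subseteq W].$$
By the max-flow min-cut theorem, it suffices to prove $\Pr[Z\in B,\ Z_q\subseteq W]\le\delta G$ for every such $W$.

Independence gives
$$\mathbf E\big[h(Z_q)\,\mathbf 1[\,|Z_q|\ge2,\ Z_q\subseteq W\,]\big]=\sum_{j\in W}h_jf_j\Pr[\emptyset\ne Z_q\setminus\{j\}\subseteq W]\le Gp .$$
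So for every set $B'$ of items with $|Z_q|\ge2$, the Cauchy–Schwarz inequality yields
$$\Pr[Z\in B',\ Z_q\subseteq W]^2\le I_q(B')\,Gp. \tag{5}$$

First let $B'$ consist of all such items. Items with $|Z_q|=1$ contribute at most $2G$ to $p$, by (3). With Lemma 11, this gives
$$p\le2G+\sqrt{IGp}\le2G+\frac{IG+p}2,$$
so $p\le(I+4)G$. Now take $B'=B$ in (5). Its right side is at most $I_q(B)(I+4)G^2\le\delta^2G^2$, as required. $\square$

**THEOREM 13.** *For independent filters with known selectivities and any $\tau\in(0,1]$, there is an algorithm with runtime polynomial in $N$ and $1/\tau$ that, with probability at least 0.9, returns a placement of footprint*
$$O\big(\tau^{-2}(\log m+\log\log N+\log(2/\tau))\big)$$
*and a plan on it with flow at least $\mathrm{OPT}/((1+\tau)H_d)$.*

PROOF. Fix a good target and assume the event of Lemma 7. By Lemmas 8 and 10, the footprint of $S$ is at most $6R+3K+4$, which has the stated order.

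Since $h$ does not depend on the lottery, Lemmas 9 and 11 and the choice of $R$ give
$$\mathbf E_{\rm lottery}[I_q(B_q)]\le\frac{3\xi I}\epsilon\le\frac{\delta^2}{100\,m(I+4)} .$$
By Markov's inequality, with probability 0.99, Lemma 12 applies to $B_q$ for all $m$ queries. Then $Y/(1-2\epsilon)+\sum_qY^q$ is a fractional certificate. By (4) and Lemma 6, the allocation
$$a=\frac{a^{\rm fix}+a^{\rm lot}}{1-2\epsilon}+m\delta h$$
is $H_d$-sufficient. It is supported on $S$, and
$$\mathrm{cong}(a)\le\frac{1+4\epsilon}{1-2\epsilon}+\epsilon\le1+8\epsilon .$$
The linear program and the set of bundles have polynomial size, so all steps take polynomial time. Lemma 5 completes the proof. $\square$

## 6. CORRELATED FILTERS

Now consider one query. Of the $T$ surrogate items, let $T_0$ satisfy every filter, and call the other $T_1$ *rejectable*. Here $\mathrm{Greedy}(c)$ repeatedly appends the filter with the least cost per newly rejected item. When no rejectable item survives, it appends the remaining filters.

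**THEOREM 14.** *For one query with arbitrarily correlated filters, sample access to the stream, and any $\tau\in(0,1]$, there is an algorithm with runtime polynomial in $N$ and $1/\tau$ that, with probability at least 0.9, returns a placement of footprint $O(\tau^{-2}\log(N/\tau))$ and a plan on it with flow at least $\mathrm{OPT}/(4(1+\tau))$.*

PROOF. Fix a good target. We solve for $z\in[0,1]^{\mathcal E}$ and vectors $0\le x^i\le z$, for $i=0,\dots,T_1$. Writing $A=(T_0x^0+\sum_{i\ge1}x^i)/T$, the constraints are
$$\sum_{e\in\mathcal E^k}\mu_ez_e\le1,\qquad\mathrm{cong}(A)\le1,\qquad r_eA_e\le z_e,\qquad x_j^0\ge1,$$
$$\sum_{Z\text{ rejectable}}\max\{0,\,1-x^i(Z)\}\le i-1\qquad(i\ge1). \tag{6}$$
With auxiliary variables, this is a linear program of polynomial size.

*Feasibility.* Take one sequence of pairs in the optimal plan. Let $x^0$ indicate all its pairs, and let $x^i$ indicate those reached by at least $i$ rejectable items. The latter pairs form a prefix that fewer than $i$ rejectable items survive, so (6) holds. Moreover, $A$ is exactly the vector of invocation probabilities. Averaging over the plan preserves (6) by convexity. With $z=\mathbf 1_{S^*}$, the remaining constraints follow from (1).

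*Rounding.* Let $R'=\lceil3\epsilon^{-2}\ln(100(T^2+3N))\rceil$. Install each pair independently with probability $\min\{1,R'z_e\}$. Obtain $\tilde x^i$ and $\tilde A$ by dividing the entries of installed pairs by this probability and zeroing the others.

Every nonconstant term $\tilde x_e^i$ or $r_e\tilde A_e$ is at most $1/R'$. Apply Fact 3 and a union bound, first scaling any covering sum whose mean exceeds 1 down to mean 1. With probability 0.99, the footprint is at most $2R'$ and, for all $j$, all $i\ge1$ and all rejectable $Z$,
$$\mathrm{cong}(\tilde A)\le1+\epsilon,\qquad\tilde x_j^0\ge1-\epsilon,\qquad\tilde x^i(Z)\ge\min\{1,x^i(Z)\}-\epsilon .$$
In particular, every filter is installed.

*Sufficiency.* Fix $c$ and put $C_i=\sum_jc_j\tilde x_j^i$. Consider a greedy step with $s$ rejectable survivors, of which filter $j$ would reject $\Delta_j$. For $1\le i\le\lceil s/2\rceil$, constraint (6) gives
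$$\sum_j\Delta_j\tilde x_j^i=\sum_{Z\text{ surviving}}\tilde x^i(Z)\ge s-(i-1)-\epsilon s\ge\frac{(1-2\epsilon)s}2 .$$
The chosen filter therefore satisfies $sc_j/\Delta_j\le2C_i/(1-2\epsilon)$.

Number the items it rejects $s,s-1,\dots,s-\Delta_j+1$, and divide the cost $sc_j$ equally among them. Item number $s'$ pays at most $2C_{\lceil s'/2\rceil}/(1-2\epsilon)$. So the rejectable items cost at most $4\sum_{i\ge1}C_i/(1-2\epsilon)$ in total. Each other item costs $\sum_jc_j\le C_0/(1-\epsilon)$.

Hence $\tilde A/(1-2\epsilon)$ is 4-sufficient. Its congestion is at most $1+8\epsilon$, and Lemma 5 applies. $\square$

## 7. REPLICATION AND LOWER BOUNDS

Extra memory can be exchanged for extra processors, and the exchange also removes the loss of flow.

**COROLLARY 15.** *In the setting of Theorem 13, a randomized algorithm with runtime polynomial in $N$ achieves flow at least* OPT *using $O(\log m+\log\log N)$ copies of each processor, each within its original memory. In the setting of Theorem 14, $O(\log N)$ copies suffice.*

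PROOF. Apply the theorem with $\tau=1$. It gives footprint at most $F$ and flow at least $\mathrm{OPT}/(2\gamma)$, where $\gamma$ is $H_d$ or 4. Let $s_e$ be the fraction of its processor's time that pair $e$ would need at $2\gamma$ times this flow. These fractions sum to at most $2\gamma$ on each processor.

Split the invocations of $e$ evenly among $\lfloor s_e\rfloor+1$ replicas. Give each replica a size equal to the larger of its memory and time fractions. Each size is at most 1, and the sizes on one processor sum to at most $F+4\gamma$. Next-fit packs them into at most $2(F+4\gamma)+1$ copies. Using sampled upper estimates of $s_e$, accurate to $1/N$, adds only $O(1)$ copies. Since $H_d\le1+\ln m$, the bounds follow. $\square$

When every $\mu_e=1$, each copy holds a single filter, so dedicated processors remain dedicated. Our lower bounds hold already in this case.

**THEOREM 16.** *Fix $\alpha\in(0,1)$, and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No algorithm with runtime polynomial in $N$ achieves flow at least $\mathrm{OPT}/N^{1-\alpha}$, with probability $2/3$ on all sufficiently large instances, using footprint at most*

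*(a) $(1-\alpha)\ln m$, for independent filters; or*

*(b) $\frac15\alpha(1-\alpha)\ln N$, for one query with correlated filters.*

*This holds even when every $\mu_e=1$. It also holds with that many copies of each processor in place of the larger footprint.*

PROOF. Dinur and Steurer [7] show that set cover is NP-hard to approximate within $1-\alpha$ times the natural logarithm of the instance size. By duplicating elements, we may assume there are $M$ elements and $n\le M$ nonempty sets, with hardness factor $(1-\alpha)\ln M$. By trying all values, we may assume that the optimal cover size $s$ is known. Let $N=\lceil M^{4/\alpha}\rceil$.

Create one filter per set. There are $s$ fast processors, each able to hold any one filter and evaluate it in time 1. Each filter also has a private slow processor, with time $N$.

For (a), all filters are always false, and each element defines the query consisting of the sets that contain it. For (b), an item is a uniformly random element, and a filter is false exactly when its set contains that element. In both cases, placing an optimal cover on the fast processors shows that $\mathrm{OPT}\ge1$.

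Both bounds in the theorem are at most $(1-\alpha)\ln M$. So the fast processors, or their copies, hold at most $(1-\alpha)s\ln M$ filters. Suppose these filters do not form a cover. Then at least a $1/M$ fraction of the items needs a slow evaluation. There are at most $M^2$ slow processors, counting copies, so the flow is at most $M^3/N<N^{\alpha-1}$. An algorithm with the stated guarantee therefore yields a $(1-\alpha)\ln M$-approximate cover. $\square$

The flow ratios cannot be substantially improved by adding still more memory. With one processor and every $\mu_e=0$, our problem is min-cost filter ordering. It then contains set cover in the independent setting and min-sum set cover in the correlated one. For every $\alpha>0$, ratios of $(1-\alpha)\ln m$ and $4-\alpha$, respectively, are NP-hard to achieve [7, 8].
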